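# Approximate residual variate generation is equivalent to density estimation on convex classes of bounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P=\lambda\varphi+(1-\lambda)Q$, where $\lambda\varphi$ is known and $P$ can only be sampled. Henderson and Glynn exhibited two classes of laws $P$ on which no algorithm generates a variate from $Q$ exactly. We treat every convex class whose members have bounded densities with respect to $\varphi$. On such a class, one variate from $Q$ can be generated to every prescribed accuracy if and only if $P$ itself can be sequentially estimated to every prescribed accuracy, both in total variation. For classes with uniformly bounded densities, convex or not, we also determine when an exact variate can be selected from among the samples, and when the regeneration indicator can be generated exactly.

*Keywords:* Random variable generation; Regenerative processes; Bernoulli factory; Density estimation

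## 1. Introduction

Let $X_1,X_2,\ldots$ be independent draws from an unknown density $p$ on $[0,1]$ with $3/4\le p\le 2$. Then $2p-1$ is also a density. Can finitely many of the $X_i$ be turned into one draw from it, exactly or at least approximately? Does it help to know that $p$ is monotone, or unimodal, or has variation at most 4?

This is a case of a problem from regenerative simulation. A law $P$, known only to lie in a class $\mathscr P$, has the form $\lambda\varphi+(1-\lambda)Q$ with $\lambda\varphi$ given. One must generate from the residual $Q$ using variates from $P$. Henderson and Glynn [4] proved, for $\varphi$ with a density, that no exact algorithm works on the class of all such $P$ with densities, nor on the class in which $Q$ is equivalent to $\varphi$. They suggested that a class would have to be severely restricted for an algorithm to exist.

Their proofs let the density of $Q$ reach or approach zero. They do not apply when that density is bounded below, and they do not address approximate generation. For Bernoulli variables the boundary is the only obstruction, as Keane and O'Brien [8] showed. Later work gives fast algorithms for that case [6,12], extensions to dice and to finitely many coins [11,14], and related nonexistence results for nonnegative unbiased estimators [7]. Closest to our problem, Lee, Doucet and Łatuszyński [10] generate from $Q$, and identify regenerations, when $\varphi$ is a point mass whose $P$-probability exceeds $\lambda$ by a known margin. None of these results describes the classes that admit an algorithm when $\varphi$ is continuous.

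One can always try to estimate $P$ first, as is done for sampling correctors in [3]. For other sampling tasks estimation is far more than is needed. Examples are sample amplification [2] and sampling from a power of a discrete law [18]. Our main result, Theorem 3, shows that estimability is necessary here: *on every convex class of laws with bounded $\varphi$-densities, arbitrarily accurate generation from $Q$ is possible if and only if arbitrarily accurate estimation of $P$ is possible.* This contains both nonexistence theorems of [4], extends them to approximate algorithms, and supplies a converse. Neither convexity nor boundedness can be dropped.

Section 2 recalls the link with regeneration. Section 3 proves Theorem 3. It then gives, in Theorem 8, necessary and sufficient conditions for two kinds of exact algorithm on arbitrary classes with uniformly bounded densities. Section 4 examines the hypotheses and answers the opening questions.

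## 2. Splitting in regenerative simulation

Suppose that the $m$-step kernel of a Markov chain satisfies $K^m(x,\cdot)\ge\lambda\varphi(\cdot)$ for all $x$ in a recurrent set. Fix such an $x$ and put $P=K^m(x,\cdot)$. The splitting construction [1,13] writes

$$P=\lambda\varphi+(1-\lambda)Q_P,\qquad Q_P=\frac{P-\lambda\varphi}{1-\lambda},$$

and records a regeneration whenever the first component is used.

Two implementations are described in [4]. In the first, a coin of bias $\lambda$ chooses the component, so one must generate from $Q_P$. In the second, one draws $X\sim P$ and afterwards declares a regeneration with probability $\lambda\,(d\varphi/dP)(X)$. We call algorithms for these two tasks *generators* and *splitters*. As in [4], their only access to the kernel is through independent variates from $P$.

## 3. Two existence criteria

Fix $\lambda\in(0,1)$ and any Borel probability measure $\varphi$ on $\mathbb R$. Throughout, $\mathscr P$ is a nonempty class of probability measures $P\ge\lambda\varphi$. We say that $\mathscr P$ has *bounded densities* if every member has a bounded density $p=dP/d\varphi$, where the bound may depend on $P$. We call $\mathscr P$ *uniformly bounded* if one constant $M$ bounds all the densities. Versions are chosen so that the bounds, including $p\ge\lambda$, hold everywhere. The abbreviation "a.e." refers to $\varphi$, and

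$$d(P,P')=\sup_B|P(B)-P'(B)|.$$

Under $\mathbb P_P$, with expectation $E_P$, let $X_1,X_2,\ldots$ have law $P$ and let $U_1,U_2,\ldots$ be uniform on $[0,1]$, all independent. Put $\mathscr F_n=\sigma((X_i,U_i):i\le n)$. An *algorithm on* $\mathscr P$ consists of a stopping time $T$, finite $\mathbb P_P$-a.s. for every $P\in\mathscr P$, and an $\mathscr F_T$-measurable output. Successive subroutines always use fresh pairs $(X_i,U_i)$.

**Definition 1.** Let $\varepsilon\ge0$. An algorithm on $\mathscr P$ is

1. an *$\varepsilon$-generator* if its output $Z$ satisfies $d(\mathbb P_P(Z\in\cdot),Q_P)\le\varepsilon$;
2. an *$\varepsilon$-splitter* if its output $S\in\{0,1\}$ satisfies $E_P|\mathbb P_P(S=1\mid X_1)-\lambda/p(X_1)|\le\varepsilon$;
3. an *$\varepsilon$-estimator* if its output $\hat P$ takes values in a countable subset of $\mathscr P$ and $E_P\,d(\hat P,P)\le\varepsilon$.

Each inequality is required for all $P\in\mathscr P$. *Exact* means $\varepsilon=0$.

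Let $\tau$ be the weakest topology on $\mathscr P$ that makes $P\mapsto P^{\otimes n}(B)$ continuous for all $n$ and all Borel $B\subseteq\mathbb R^n$. This is the topology of Le Cam and Schwartz [9]. Every $\tau$-open set is $d$-open. We write $\Rightarrow$ for convergence in distribution.

We need two preliminary lemmas. Both use standard arguments; the second is in the spirit of the sequential tests of [5].

**Lemma 1.** (a) *If $W$ is bounded and $\mathscr F_n$-measurable, or is the bounded real output of an algorithm on $\mathscr P$, then $P\mapsto E_PW$ is $\tau$-continuous.*

(b) *If $P\le M\mu$ for all $P\in\mathscr P$ and a fixed probability $\mu$, then $\tau$ is the topology of convergence in distribution. In particular it is separable and metrizable.*

**Proof.** (a) In the first case, integrate out the $U_i$ and approximate uniformly by simple functions. In the second, let $|W|\le b$. Both functions

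$$E_P(b\pm W)=\sup_n E_P[(b\pm W)I(T\le n)]$$

are lower semicontinuous, so $E_PW$ is continuous.

(b) Convergence in $\tau$ implies convergence in distribution. Conversely, $P_k\Rightarrow P$ implies $P_k^{\otimes n}\Rightarrow P^{\otimes n}$. These product measures are all at most $M^n\mu^{\otimes n}$, and bounded continuous functions are dense in $L^1(\mu^{\otimes n})$. Hence $P_k^{\otimes n}(B)\to P^{\otimes n}(B)$ for every Borel $B$. Sequences suffice because convergence in distribution is metrizable. $\square$

**Lemma 2.** *Let $\mathscr P$ have bounded densities, and let $f$ be a $\tau$-continuous map from $\mathscr P$ to a space with metric $\Delta$. For each $\varepsilon>0$ there is an algorithm with output $\hat P$ in a countable subset of $\mathscr P$ such that*

$$\mathbb P_P\big(\Delta(f(\hat P),f(P))>\varepsilon\big)\le\varepsilon\quad\text{for all }P\in\mathscr P.$$

**Proof.** For each $P'\in\mathscr P$, continuity gives $\eta>0$, an integer $n$ and finitely many Borel sets $B_j\subseteq\mathbb R^n$ with the following property. If

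$$D(P)=\max_j|P^{\otimes n}(B_j)-P'^{\otimes n}(B_j)|$$

is less than $3\eta$, then $\Delta(f(P),f(P'))\le\varepsilon$. The sets $\{D<\eta\}$ form an open cover of $(\mathscr P,d)$, which is separable because $L^1(\varphi)$ is. Take a countable subcover, with data $(P_k,D_k,\eta_k)$.

Let $k_1,k_2,\ldots$ list every index infinitely often. At stage $i$, estimate $D_{k_i}(P)$ by a quantity $\hat D$ computed from empirical frequencies. By Chebyshev's inequality, a fixed sample size makes the error at most $\eta_{k_i}$ with probability at least $1-\varepsilon2^{-i}$, for every $P$. Stop and return $P_{k_i}$ if $\hat D<2\eta_{k_i}$.

By the Borel–Cantelli lemma, only finitely many stages would exceed their error bound. Since $D_k(P)<\eta_k$ for some $k$, the algorithm stops almost surely. With probability at least $1-\varepsilon$ no stage exceeds its bound, and then the returned index satisfies $D_k(P)<3\eta_k$. $\square$

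**Theorem 3.** *Let $\mathscr P$ be convex and have bounded densities. The following are equivalent.*

(i) *An $\varepsilon$-generator exists for every $\varepsilon>0$.*

(ii) *An $\varepsilon$-splitter exists for every $\varepsilon>0$.*

(iii) *An $\varepsilon$-estimator exists for every $\varepsilon>0$.*

(iv) *On $\mathscr P$, the topology $\tau$ coincides with the total variation topology.*

*If $\mathscr P$ is uniformly bounded, (iv) says that $d(P_k,P)\to0$ whenever $P_k,P\in\mathscr P$ and $P_k\Rightarrow P$.*

The main work is to deduce (iv) from (i). If (iv) fails, we run the generator on equal mixtures of two laws that are both hard to distinguish from a third. The output of every algorithm then obeys a quadratic inequality whose constant does not depend on the number of variates used. We find test functions for which the mixtures nearly give equality while $\varphi$ gives strict inequality, so that the residuals violate it. The inequality adapts the idea of Witsenhausen's tensorization of maximal correlation [17].

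**Proof.** The last assertion follows from Lemma 1(b). Lemma 2, applied to the identity map, shows that (iv) implies (iii).

Assume (iii). Run an $\varepsilon$-estimator on the pairs with $i\ge2$, and put $S=I(U_1\le\lambda/\hat p(X_1))$. The error of this splitter is at most

$$E_P\int\Big|\frac\lambda{\hat p}-\frac\lambda p\Big|\,p\,d\varphi=E_P\int\frac\lambda{\hat p}\,|p-\hat p|\,d\varphi\le2\varepsilon .$$

This gives (ii).

Assume (ii), and let $\varepsilon<1-\lambda$. Repeat an $\varepsilon$-splitter until it outputs $0$, and return the first variate of that run. The measure $\mathbb P_P(X_1\in\cdot,\,S=0)$ differs from $(1-\lambda)Q_P$ by at most $\varepsilon$ in $L^1$ norm. So the procedure stops, and normalizing shows that it is an $\varepsilon/(1-\lambda)$-generator. This gives (i).

It remains to show that (i) fails when (iv) fails. In that case there are $P_*\in\mathscr P$, $\delta>0$ and a net $(P_\alpha)$ in $\mathscr P$ such that

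$$P_\alpha\to P_*\text{ in }\tau,\qquad d(P_\alpha,P_*)\ge\delta .$$

After passing to a universal subnet, every bounded real function of $\alpha$ converges. A second index $\beta$ runs along the same net. Put

$$P_{\alpha\beta}=\frac{P_\alpha+P_\beta}2,\qquad R_\alpha=\frac{P_\alpha+P_*}2,\qquad u_\alpha=\frac{p_\alpha-p_*}{p_\alpha+p_*}.$$

Then $|u_\alpha|\le1$, $P_\alpha=(1+u_\alpha)R_\alpha$ and $P_*=(1-u_\alpha)R_\alpha$. Write $E_{\alpha\beta}$, $\bar E_\alpha$ and $E_*$ for expectation when the $X_i$ have law $P_{\alpha\beta}$, $R_\alpha$ and $P_*$, respectively.

*Step 1: weak limits.* Fix $n$, and let $W$ denote any bounded $\mathscr F_n$-measurable variable. For fixed $P'$, expanding the product measure shows that $E_{(P'+P)/2}W$ is a finite sum of integrals of bounded functions against powers of $P$. It is therefore $\tau$-continuous in $P$, and

$$\lim_\beta E_{\alpha\beta}W=\bar E_\alpha W,\qquad \lim_\alpha\bar E_\alpha W=E_*W.\tag{1}$$

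Let $V_\alpha$ be $\mathscr F_n$-measurable with $|V_\alpha|\le b$. By (1), the linear functional $W\mapsto\lim_\alpha\bar E_\alpha[V_\alpha W]$ is bounded in absolute value by $bE_*|W|$. Hence there is a bounded $\mathscr F_n$-measurable variable $\langle V\rangle$, unique up to null sets, such that

$$\lim_\alpha\bar E_\alpha[V_\alpha W]=E_*[\langle V\rangle W]\quad\text{for all }W.\tag{2}$$

The same argument on $\mathbb R$ gives a function $\rho:\mathbb R\to[0,1]$ with

$$\lim_\alpha\int_Bu_\alpha^2\,dR_\alpha=\int_B\rho\,dP_*\quad\text{for all Borel }B.$$

Let $r$ be the essential supremum of $\rho$. Since $\int|u_\alpha|\,dR_\alpha=d(P_\alpha,P_*)\ge\delta$, we have $\delta^2\le r\le1$. Note also that

$$\int_Bu_\alpha\,dR_\alpha=\frac{P_\alpha(B)-P_*(B)}2\to0.$$

For $A\subseteq\{1,\ldots,n\}$, put $u_\alpha^A=\prod_{i\in A}u_\alpha(X_i)$ and $\rho^A=\prod_{i\in A}\rho(X_i)$. Then

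$$\langle u^Au^{A'}\rangle=I(A=A')\,\rho^A.\tag{3}$$

To see this, take $W$ in (2) to be the indicator of a measurable rectangle. The expectation factorizes, and each factor converges by (1) or by one of the two limits just displayed. Rectangles determine a finite signed measure, so (3) follows.

*Step 2: an inequality for all algorithms.* Let $(F_\alpha)$ be any uniformly bounded family of $\mathscr F_n$-measurable variables, and put $g_A=\langle Fu^A\rangle$. We claim that

$$\lim_\alpha\lim_\beta E_{\alpha\beta}[F_\alpha F_\beta]=\sum_A(-1)^{|A|}E_*g_A^2\tag{4}$$

and

$$\lim_\alpha\lim_\beta E_{\alpha\beta}[F_\alpha F_\beta+rF_\alpha^2]\ge0.\tag{5}$$

For $\sigma\in\{-1,1\}^n$, define

$$L_{\alpha,\sigma}=\prod_{i:\sigma_i=1}\frac{p_\alpha(X_i)}{p_*(X_i)},\qquad G_\sigma=\sum_Ag_A\prod_{i\in A}\sigma_i .$$

A change of measure and (2) give

$$E_*[F_\alpha L_{\alpha,\sigma}W]=\bar E_\alpha\Big[F_\alpha W\prod_{i=1}^n(1+\sigma_iu_\alpha(X_i))\Big]\longrightarrow E_*[G_\sigma W].\tag{6}$$

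Expanding the likelihood ratio of $P_{\alpha\beta}^{\otimes n}$ with respect to $P_*^{\otimes n}$ gives

$$E_{\alpha\beta}[F_\alpha F_\beta]=2^{-n}\sum_\sigma E_*[F_\alpha L_{\alpha,\sigma}\,F_\beta L_{\beta,-\sigma}].$$

Apply (6) in the index $\beta$ with $W=F_\alpha L_{\alpha,\sigma}$, which is bounded for fixed $\alpha$. Then apply it in the index $\alpha$ with $W=G_{-\sigma}$. The iterated limit is $2^{-n}\sum_\sigma E_*[G_\sigma G_{-\sigma}]$. The products $\prod_{i\in A}\sigma_i$ are orthonormal under the uniform law of $\sigma$, and (4) follows.

Now put

$$t=\sum_{|A|\text{ odd}}E_*g_A^2,\qquad V_\alpha=\sum_{|A|\text{ odd}}g_Au_\alpha^A .$$

By (2), $\bar E_\alpha[F_\alpha V_\alpha]\to t$. For nonempty $A$ we have $\rho^A\le r$ almost surely, so (3) gives

$$\lim_\alpha\bar E_\alpha V_\alpha^2=\sum_{|A|\text{ odd}}E_*[g_A^2\rho^A]\le rt .$$

The Cauchy–Schwarz inequality yields $t^2\le rt\lim_\alpha\bar E_\alpha F_\alpha^2$. Using (1), we obtain

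$$t\le r\lim_\alpha\lim_\beta E_{\alpha\beta}F_\alpha^2.$$

The right side of (4) is at least $-t$, which proves (5).

*Step 3: the residuals violate the inequality.* Let $M_*$ bound $p_*$, and define

$$B=\Big\{x:\rho(x)\ge\frac{2M_*r}{2M_*+\lambda}\Big\},\qquad\kappa=\int_B\rho^2\,d\varphi .$$

The definition of $r$ implies $\kappa>0$. On $B$ we have $(r-\rho)p_*\le\lambda\rho/2$. Put

$$f_\alpha=u_\alpha I_B,\qquad h_{\alpha\beta}=f_\alpha f_\beta+rf_\alpha^2,$$

so that $-1\le h_{\alpha\beta}\le2$.

Take $n=1$ and $F_\alpha=f_\alpha(X_1)$. By (3), $g_\emptyset=0$ and $g_{\{1\}}=(\rho I_B)(X_1)$. Hence (1) and (4) give

$$\lim_\alpha\lim_\beta\int h_{\alpha\beta}\,dP_{\alpha\beta}=\int_B\rho\,(r-\rho)\,p_*\,d\varphi\le\frac{\lambda\kappa}2.\tag{7}$$

Next, for every bounded measurable $w$, (3) gives

$$\int f_\alpha w\,d\varphi=\int_B\frac w{p_*}\,(u_\alpha-u_\alpha^2)\,dR_\alpha\longrightarrow-\int_B\rho w\,d\varphi .$$

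Use this first in the index $\beta$ with $w=f_\alpha$, and then in the index $\alpha$ with $w=-\rho I_B$. It shows that $\lim_\alpha\lim_\beta\int f_\alpha f_\beta\,d\varphi=\kappa$. The iterated limit of $\int h_{\alpha\beta}\,d\varphi$ is thus at least $\kappa$. Together with (7), this yields

$$\lim_\alpha\lim_\beta\int h_{\alpha\beta}\,dQ_{P_{\alpha\beta}}\le-\frac{\lambda\kappa}{2(1-\lambda)}.\tag{8}$$

*Step 4: conclusion.* Let $(Z,T)$ be any $\varepsilon$-generator. Fix $n$ and put $F_\alpha=f_\alpha(Z)I(T\le n)$, which is $\mathscr F_n$-measurable. Convexity ensures that $P_{\alpha\beta}\in\mathscr P$. Therefore

$$\begin{aligned}\int h_{\alpha\beta}\,dQ_{P_{\alpha\beta}}&\ge E_{\alpha\beta}h_{\alpha\beta}(Z)-3\varepsilon\\&\ge E_{\alpha\beta}[F_\alpha F_\beta+rF_\alpha^2]-E_{\alpha\beta}I(T>n)-3\varepsilon .\end{aligned}$$

By (1) and (5), the iterated limit of the last line is at least $-\mathbb P_{P_*}(T>n)-3\varepsilon$. Letting $n\to\infty$ and comparing with (8), we find

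$$\varepsilon\ge\frac{\lambda\kappa}{6(1-\lambda)}>0.\tag{9}$$

The bound does not depend on the generator, so (i) fails. $\square$

The first consequence is that very small classes already defeat every algorithm. If $\varphi$ is nonatomic, let $\xi_k(x)\in\{-1,1\}$ encode the $k$th binary digit of $\varphi((-\infty,x])$. Under $\varphi$ the $\xi_k$ are independent fair signs.

**Corollary 4.** *Let $\varphi$ be nonatomic and $0<a<1-\lambda$. On the convex hull of $\varphi$ and the laws $(1+a\xi_k)\varphi$, $k\ge1$, every $\varepsilon$-generator has*

$$\varepsilon\ge\frac{\lambda a^4}{96(1-\lambda)}.$$

**Proof.** The $\xi_k$ are orthonormal, so $(1+a\xi_k)\varphi\Rightarrow\varphi$. By Lemma 1(b) the convergence also holds in $\tau$, while the distance $d$ stays at $a/2$. In the preceding proof take $P_*=\varphi$. Then $\rho$ is the constant $a^2/(4-a^2)$, so $B=\mathbb R$ and $\kappa\ge a^4/16$. Now use (9). $\square$

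**Remark 1.** When $\varphi$ has a Lebesgue density, this hull lies in the class $\mathscr P_1$ of [4]. It also lies in their class $\mathscr P_2$, with the reference measure $\eta=\varphi$ used in their proof. Corollary 4 therefore implies Theorems 1 and 2 of [4]. Here, moreover, all the densities $dQ_P/d\varphi$ can be made uniformly as close to 1 as we wish.

**Corollary 5.** *Let $\mathscr P$ be convex and uniformly bounded. There is, for every $\varepsilon>0$, an $\varepsilon$-generator with $\sup_PE_PT<\infty$ if and only if $(\mathscr P,d)$ is totally bounded. In that case $T$ may be taken to be constant.*

**Proof.** Let $\overline{\mathscr P}$ be the $d$-closure of $\mathscr P$. Its densities form a closed, bounded, convex subset of $L^2(\varphi)$, which is weakly compact. By Lemma 1(b), $\overline{\mathscr P}$ is $\tau$-compact.

Suppose that the generators exist. By Markov's inequality, truncating an $\varepsilon$-generator at a large fixed time gives a $2\varepsilon$-generator on $\mathscr P$. Its output law is $d$-continuous in $P$, so it is a $2\varepsilon$-generator on $\overline{\mathscr P}$ as well. Theorem 3, applied to $\overline{\mathscr P}$, shows that $\overline{\mathscr P}$ is $d$-compact.

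Conversely, Yatracos [19] showed that on a totally bounded class, for each $\varepsilon>0$, a minimum distance rule over a finite net is an $\varepsilon$-estimator with fixed sample size. Drawing from $Q_{\hat P}$ then gives an $\varepsilon/(1-\lambda)$-generator. $\square$

We turn to exact algorithms. An exact generator is a *selection generator* if $Z=X_J$ for an $\mathscr F_T$-measurable index $J\le T$. Acceptance/rejection applied to the $X_i$ is an example. We will characterize the uniformly bounded classes that admit a selection generator, and those that admit an exact splitter. In the next two lemmas $\mathscr P$ is uniformly bounded and continuity refers to $\tau$.

The first lemma is a Bernoulli factory in the sense of [8]. It is built by choosing one term of a series at random, as in [15].

**Lemma 6.** *Let $c_1,c_2,\ldots$ be continuous functions on $\mathscr P$, each with positive infimum. There is a procedure, measurable in an additional input $N\subseteq\{1,2,\ldots\}$, with the following property. Whenever $N$ is infinite and $\sum_{j\in N}c_j(P)=1$, it stops $\mathbb P_P$-a.s. and returns $j\in N$ with probability $c_j(P)$.*

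**Proof.** We first generate a Bernoulli$(f(P))$ variable, where $f$ is continuous on a subclass of $\mathscr P$ and takes values in $[\eta,1-\eta]$, with $0<\eta<1/2$. Put $f_0=f-1/2$, $b_0=1/2-\eta$, and $b_k=\eta2^{-k}$ for $k\ge1$.

Suppose that $f_k$ is continuous and $|f_k|\le b_k$. Lemma 2 gives an algorithm with output $Y_k=f_k(\hat P)$ such that

$$f_{k+1}(P)=f_k(P)-E_PY_k$$

satisfies $|f_{k+1}|\le b_{k+1}$. By Lemma 1(a), $f_{k+1}$ is continuous, so the construction can be repeated. We obtain $|Y_k|\le b_k$ and $f(P)=1/2+\sum_kE_PY_k$.

Since $\sum_k2b_k=1$, we may choose $k$ with probability $2b_k$. Compute $Y_k$ and return 1 with probability $1/2+Y_k/(2b_k)$. The result is Bernoulli$(f(P))$.

Now write $N=\{j_1<j_2<\cdots\}$. At step $k$, return $j_k$ with probability

$$\frac{c_{j_k}(P)}{1-c_{j_1}(P)-\cdots-c_{j_{k-1}}(P)},$$

and otherwise continue. On the subclass where $c_{j_1}+\cdots+c_{j_{k+1}}\le1$, this ratio is continuous and lies between $\inf c_{j_k}$ and $1-\inf c_{j_{k+1}}$. The required coin can therefore be generated. Its algorithm depends only on $(j_1,\ldots,j_{k+1})$, so only countably many algorithms are used, which gives measurability. The probabilities telescope to $c_{j_k}(P)$, and these sum to one. $\square$

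**Lemma 7.** *Let $s$ and $v_P$, $P\in\mathscr P$, be Borel functions with values in $[0,1]$, and let $\varphi(s>0)>0$. Suppose that*

(a) *for each $P$, we have $v_P\ge s$ a.e., and $v_P=0$ a.e. on $\{s=0\}$;*

(b) *$\liminf_kv_{P_k}\ge v_P$ a.e. whenever $P_k\Rightarrow P$ in $\mathscr P$.*

*Then there are Borel sets $B_j$ with $\varphi(B_j)>0$, each listed infinitely often, and continuous functions $c_j$ with positive infima, such that for each $P\in\mathscr P$,*

$$v_P=\sum_{j\ge1}c_j(P)I_{B_j}\quad\text{a.e.}\tag{10}$$

**Proof.** Put $e_P=(v_P-s)^+$, and let $\mathscr O$ be a countable base of nonempty open sets for $\tau$. For $O\in\mathscr O$, let $e^O$ be the essential infimum of the family $\{e_P:P\in O\}$. Recall that it can be taken to be the pointwise infimum of a countable subfamily. We claim that, for each $P$,

$$e_P=\sup_{O\in\mathscr O}I(P\in O)\,e^O\quad\text{a.e.}\tag{11}$$

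The inequality $\ge$ is immediate. For the other, take $O_k\in\mathscr O$ containing $P$ and shrinking to $P$. Choose finite sets $\mathscr E_k\subseteq O_k$ with

$$\varphi\Big(\min_{P'\in\mathscr E_k}e_{P'}>e^{O_k}+2^{-k}\Big)\le2^{-k}.$$

Listing $\mathscr E_1,\mathscr E_2,\ldots$ in turn gives a sequence converging to $P$. By (b) and the Borel–Cantelli lemma,

$$e_P\le\liminf_k\min_{P'\in\mathscr E_k}e_{P'}\le\sup_ke^{O_k}\quad\text{a.e.}$$

This proves (11).

The indicator of $O$ is a countable supremum of nonnegative continuous functions, and $e^O$ is a countable supremum of nonnegative simple functions. So $e_P=\sup_k\chi_k(P)\psi_k$ a.e., with $\chi_k\ge0$ continuous and $\psi_k\ge0$ simple. On each cell of the finite partition generated by $\psi_1,\ldots,\psi_m$, the $m$th increment of $\max_{k\le m}\chi_k(P)\psi_k$ is a nonnegative continuous function of $P$ alone. Summing the increments gives

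$$e_P=\sum_{j\ge1}c_j(P)I_{B_j}\quad\text{a.e.},$$

with continuous $c_j\ge0$.

It remains to add $s$ in a way that makes the infima positive. Since $e_P=0$ a.e. on $\{s=0\}$, we may remove that set from every $B_j$. Cut what remains along the sets $\{1/(k+1)<s\le1/k\}$, drop empty pieces and renumber. Then $\eta_j=2^{-j}\inf_{B_j}s$ is positive. Replace $c_j$ by $c_j+\eta_j$.

The remainder $s-\sum_j\eta_jI_{B_j}$ is nonnegative and does not depend on $P$. Write it as a countable sum of positive multiples of indicators, and append those terms. Delete the terms with $\varphi(B_j)=0$; at least one term survives. Finally, replace each term by infinitely many copies with weights $1/2,1/4,\ldots$. $\square$

Consider the following condition on the residuals:

(M) There is a finite measure $\nu$ such that $\nu\le Q_P\ll\nu$ for all $P\in\mathscr P$.

The two proofs in [4] exploit failures of (M). The next theorem identifies what else is needed.

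**Theorem 8.** *Let $\mathscr P$ be uniformly bounded, but not necessarily convex.*

(a) *A selection generator exists if and only if (M) holds and $\liminf_kp_k\ge p$ a.e. whenever $P_k\Rightarrow P$ in $\mathscr P$.*

(b) *An exact splitter exists if and only if (M) holds and $p_k\to p$ a.e. whenever $P_k\Rightarrow P$ in $\mathscr P$.*

**Proof.** Put $a_P=1-\lambda/p$, so that $(1-\lambda)Q_P=a_PP$. Since $\lambda\le p\le M$, condition (M) is equivalent to hypothesis (a) of Lemma 7 for the family $(a_P)$. In one direction take $s=(1-\lambda)M^{-1}d\nu/d\varphi$, and in the other take $d\nu=\lambda(1-\lambda)^{-1}s\,d\varphi$. Necessarily $\varphi(s>0)>0$.

The function $a_P$ is a continuous, strictly increasing function of $p$. So the convergence condition in part (a) is hypothesis (b) of Lemma 7 for $(a_P)$. The one in part (b) is that hypothesis for both $(a_P)$ and $(1-a_P)$.

*Necessity.* For $C\in\mathscr F_n$ and $i\le n$, define $w(P,x)=\mathbb P_P(C\mid X_i=x)$ by fixing the coordinate $X_i$ and integrating out all the others. For every $x$ this is continuous in $P$, by Lemma 1(a). A change of measure gives

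$$w(P,x)\ge(\lambda/M)^n\,w(P',x)\quad\text{for all }P,P'\in\mathscr P.\tag{12}$$

For a selection generator, the identity $(1-\lambda)Q_P=a_PP$ gives

$$a_P(x)=(1-\lambda)\sum_n\sum_{i\le n}\mathbb P_P(T=n,\,J=i\mid X_i=x)\quad\text{a.e.}$$

For an exact splitter,

$$a_P(x)=\sum_n\mathbb P_P(T=n,\,S=0\mid X_1=x)\quad\text{a.e.},$$

and $1-a_P$ has the same expression with $S=1$.

Each of these expressions has the form $c\sum_jw_j(P,x)$, where $w_j$ comes from an event in some $\mathscr F_{n_j}$. Fatou's lemma for series gives the convergence conditions. Now fix $P'\in\mathscr P$ and, in the expression for $a_P$, put

$$s(x)=c\sum_j(\lambda/M)^{n_j}w_j(P',x).$$

By (12), $a_P\ge s$ a.e. If $s(x)=0$, then (12) with $P$ and $P'$ exchanged shows that every $w_j(P,x)$ vanishes. Thus (M) holds.

*Sufficiency in (a).* Expand $a_P$ as in (10), and put

$$m_j(P)=\frac{c_j(P)P(B_j)}{1-\lambda}.$$

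These functions are continuous and sum to one. Their infima are positive because $P(B_j)\ge\lambda\varphi(B_j)$. Use Lemma 6 to draw $j$ with probability $m_j(P)$, and return the first subsequent variate that falls in $B_j$. The output has law

$$\sum_jm_j(P)\,P(\cdot\mid B_j)=\frac{a_PP}{1-\lambda}=Q_P.$$

*Sufficiency in (b).* Apply Lemma 7 to $(a_P)$, and to $(1-a_P)$ with $s=\lambda/M$. Label the terms of the first expansion 0 and those of the second 1, and merge the lists. For each $P$ and almost every $x$, the set $N(x)=\{j:x\in B_j\}$ is infinite and $\sum_{j\in N(x)}c_j(P)=1$.

Apply Lemma 6 to $N(X_1)$, using the pairs with $i\ge2$, and output the label of the chosen term. Given $X_1=x$, the label is 1 with probability $1-a_P(x)=\lambda/p(x)$. $\square$

**Remark 2.** The relation $\liminf_kp_k\ge p$ a.e. is familiar from coupling theory. It is the condition under which variables with laws $P_k$ can be coupled so as to agree eventually with a variable of law $P$; see Thorisson [16].

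## 4. Discussion

Theorem 3 makes precise how severely a convex class of bounded densities must be restricted. The restriction must be strong enough that the whole density can be estimated in finite time with guaranteed accuracy. The same holds for identifying regenerations from the variates alone, even approximately.

When $\varphi$ is purely atomic, convergence in $\tau$ implies pointwise convergence of the densities, and hence convergence in $d$. Condition (iv) and the convergence conditions of Theorem 8 are then automatic, and only (M) remains. This is why the new obstruction does not appear for coins and dice.

The next two remarks show that both hypotheses of Theorem 3 are needed. In both, $\xi_k$ denotes the sign encoding the $k$th binary digit on $[0,1)$.

**Remark 3.** Convexity cannot be dropped. Let $\varphi$ be uniform on $[0,1]$, let $\lambda=3/11$, and let $\mathscr P$ consist of $\varphi$ and the laws $P_k=(1+\xi_k/2)\varphi$. Condition (iv) fails. Form $Z$ by taking, in each binary place, the majority of the digits of $X_1,X_2,X_3$. Under $P_k$ the digits of $Z$ are independent, all but the $k$th are fair, and

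$$E\,\xi_k(Z)=\tfrac12\big(\tfrac32-\tfrac18\big)=\tfrac{11}{16}=\frac1{2(1-\lambda)}.$$

Thus $Z$ has law $Q_{P_k}$. Under $\varphi$ it has law $\varphi=Q_\varphi$. This is an exact generator with $T=3$. By Theorem 8, no selection generator exists on this class.

**Remark 4.** Boundedness cannot be weakened to absolute continuity. Let $\varphi$ have Lebesgue density $3\cdot4^{-j}$ on $[j,j+1)$, $j\ge1$. Let $R$ range over the laws on $[0,1)$ with Lebesgue density at most 2. Let $Q^R$ be the law of $J+Y$, where $J$ equals $j$ with probability $2^{-j}$ and $Y\sim R$ is independent of $J$. The laws $P^R=\lambda\varphi+(1-\lambda)Q^R$ form a convex class, and all have $\varphi$-densities.

The fractional part of the first variate to fall in $[j,j+1)$ has a law within $3\lambda2^{-j}/(1-\lambda)$ of $R$. Adding an independent copy of $J$ gives a generator with at most that error, so (i) holds. Now let $R_0$ be uniform and $R_k=(1+\xi_k)R_0$. Lemma 1(b), with $\mu=P^{R_0}$, shows that $P^{R_k}\to P^{R_0}$ in $\tau$. The distance stays at $(1-\lambda)/2$, so (iv) fails.

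Our results concern existence, with algorithms understood as measurable rules as in [4]. They make no claim about efficiency. We also have not characterized the classes that admit an *exact* generator with unrestricted output. For those, Theorem 3 gives a necessary condition and Theorem 8(a) a sufficient one, each under its stated hypotheses.

We end with the shape constraints mentioned in the introduction. They separate exact splitting, exact generation and approximate generation.

**Proposition 9.** *Let $\varphi$ be uniform on $[0,1]$, let $\lambda<\theta<1$, and consider densities with values in $[\theta,2]$.*

(a) *The nonincreasing densities admit an exact splitter and an exact generator.*

(b) *The unimodal densities admit an exact generator but no exact splitter.*

(c) *The densities of variation at most 4 on $[0,1]$ admit an $\varepsilon$-generator with constant $T$ for every $\varepsilon>0$, but no exact generator of any kind.*

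**Proof.** Condition (M) holds with $\nu$ a multiple of $\varphi$. Suppose that $P_k\Rightarrow P$ within the unimodal class, and let $x\in(0,1)$ be a continuity point of $p$. The averages of $p_k$ over $[x-h,x]$ and $[x,x+h]$ converge to those of $p$, which tend to $p(x)$ as $h\downarrow0$. By unimodality, $p_k(x)$ is at least the smaller of its two averages. If $p_k$ is nonincreasing, $p_k(x)$ lies between them. Theorem 8 now gives (a) and the first half of (b).

Call the intervals $[(j-1)/m,j/m)$, $1\le j\le m$, the *cells of order $m$*. For each large $m$, list the $m$ densities that equal 2 on one cell and are constant elsewhere. The resulting sequence lies in the unimodal class and converges in distribution to $\varphi$. Its upper limit is 2 at every point of $[0,1)$. By Theorem 8(b), there is no exact splitter.

The class in (c) is convex, and it is totally bounded by Helly's selection theorem. Corollary 5 gives the approximate generators. Suppose that $(Z,T)$ is an exact one. For a cell $C$ of order $m\ge2$, let $P_C$ have density $\theta$ on $C$ and $(m-\theta)/(m-1)$ elsewhere. This law belongs to the class.

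Let $H$ be the event that $T\le n$ and $X_1,\ldots,X_n$ lie in distinct cells. On $H$ we have $\prod_{i\le n}p_C(X_i)\ge\theta$. Hence

$$\frac{\theta-\lambda}{m(1-\lambda)}=Q_{P_C}(C)=\mathbb P_{P_C}(Z\in C)\ge\theta\,\mathbb P_\varphi(\{Z\in C\}\cap H).$$

Under $\mathbb P_\varphi$ the output has law $\varphi$, so summing over the cells gives

$$\frac{\theta-\lambda}{1-\lambda}\ge\theta\,\mathbb P_\varphi(H).$$

As $m\to\infty$ and then $n\to\infty$, the probability of $H$ tends to 1. The limiting inequality forces $\theta\ge1$, a contradiction. $\square$

The opening questions are the case $\lambda=1/2$, $\theta=3/4$. With no further information, Corollary 4 with $a=1/4$ shows that $2p-1$ cannot be sampled to arbitrary accuracy. A bound of 4 on the variation permits any accuracy, but not exactness. If $p$ is monotone, or merely unimodal, an exact draw is possible.

## References

[1] K.B. Athreya, P. Ney, A new approach to the limit theory of recurrent Markov chains, Trans. Amer. Math. Soc. 245 (1978) 493–501.

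[2] B. Axelrod, S. Garg, V. Sharan, G. Valiant, Sample amplification: increasing dataset size even when learning is impossible, arXiv:1904.12053.

[3] C.L. Canonne, T. Gouleakis, R. Rubinfeld, Sampling correctors, SIAM J. Comput. 47 (2018) 1373–1423.

[4] S.G. Henderson, P.W. Glynn, Nonexistence of a class of variate generation schemes, Oper. Res. Lett. 31 (2003) 83–89.

[5] W. Hoeffding, J. Wolfowitz, Distinguishability of sets of distributions, Ann. Math. Statist. 29 (1958) 700–718.

[6] M. Huber, Nearly optimal Bernoulli factories for linear functions, Combin. Probab. Comput. 25 (2016) 577–591.

[7] P.E. Jacob, A.H. Thiery, On nonnegative unbiased estimators, Ann. Statist. 43 (2015) 769–784.

[8] M.S. Keane, G.L. O'Brien, A Bernoulli factory, ACM Trans. Model. Comput. Simulation 4 (1994) 213–219.

[9] L. Le Cam, L. Schwartz, A necessary and sufficient condition for the existence of consistent estimates, Ann. Math. Statist. 31 (1960) 140–150.

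[10] A. Lee, A. Doucet, K. Łatuszyński, Perfect simulation using atomic regeneration with application to Sequential Monte Carlo, arXiv:1407.5770.

[11] G. Morina, K. Łatuszyński, P. Nayar, A. Wendland, From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains, Ann. Appl. Probab. 32 (2022) 327–359.

[12] Ş. Nacu, Y. Peres, Fast simulation of new coins from old, Ann. Appl. Probab. 15 (2005) 93–115.

[13] E. Nummelin, A splitting technique for Harris recurrent Markov chains, Z. Wahrsch. Verw. Gebiete 43 (1978) 309–318.

[14] R. Paes Leme, J. Schneider, Multiparameter Bernoulli factories, Ann. Appl. Probab. 33 (2023) 3987–4007.

[15] C.-H. Rhee, P.W. Glynn, Unbiased estimation with square root convergence for SDE models, Oper. Res. 63 (2015) 1026–1043.

[16] H. Thorisson, Coupling, Stationarity, and Regeneration, Springer, New York, 2000.

[17] H.S. Witsenhausen, On sequences of pairs of dependent random variables, SIAM J. Appl. Math. 28 (1975) 100–113.

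[18] X. Yan, K. Liu, Z. Chen, K. Kawaguchi, C.H. Lee, Exact probability powering from samples alone at the collision scale, arXiv:2612.47133.

[19] Y.G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. 13 (1985) 768–774.
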